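# Network-Independent Ordering of Service Functions in Wireless Computing Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wireless computing network delivers a service by passing each packet through functions that consume operations and change the packet's size. When some functions commute, their order can be chosen packet by packet, in response to the channel outcomes. We ask what this freedom is worth when packets are routed without network coding and any processor can run any function. With fixed scaling factors, and more generally with log-submodular packet sizes, it gains nothing in throughput or cost. Under arbitrary precedence constraints, any order that minimizes the work on a single processor attains the full capacity region and the minimum cost of every network. If sizes are only assumed nonincreasing, such an order attains a fraction $1-1/e$ of the region, and this guarantee is tight. Both results extend an exact comparison of fixed chains: the worst-case capacity ratio of two chains is attained on a two-node network, and the capacity region depends on a chain only through the lower convex envelope of its size-versus-work profile.

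## I. Introduction

Services such as video analytics and augmented reality transform data on its way to the user. Some of their functions shrink the data and others expand it, so the point at which a function runs affects both the processors and the radio links. Feng, Llorca, Tulino and Molisch [1] modeled such a service as a fixed chain in a multi-hop fading network. They described its capacity region by flow conditions and proposed the dynamic wireless computing network control (DWCNC) algorithm. Related results cover wireline networks [2], multicast [3], and services with parallel branches [4]. In each of these works the service graph is given.

Often only part of the order is prescribed. A frame filter, for instance, may be placed before or after a detector. Refs. [5] and [6] therefore optimize the order jointly with the placement. Ref. [7], in which functions have designated hosts, builds a routing graph for each valid order, of which there can be $M!$ for $M$ functions.

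The closest earlier work comes from query optimization. Srivastava, Munagala and Widom [8] minimize a linear cost for filters placed along a hierarchy of increasingly powerful nodes. For independent filters without precedence constraints, their optimal plan uses the classical single-processor order. By contrast, when each filter is tied to its own processor, mixing orders increases throughput [9].

A wireless computing network offers several reasons to expect the best order to vary. A weak uplink rewards early compression, while a weak destination rewards doing heavy work upstream. A compressing function may have an expanding prerequisite. Under opportunistic forwarding, the next processor is not even known until the transmission has ended. We therefore ask how the order should depend on the network and on the channel outcomes.

We obtain three results, all for networks in which any processor can run any function.

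1. We give an exact formula for the largest capacity ratio of two chains over all networks. It identifies which features of a chain affect the capacity region, and which functions can be fused without loss.
2. For log-submodular sizes, which include the fixed scaling factors of [1], every minimum-work order is optimal on every network. This holds for arbitrary precedence constraints and against adaptive reordering. At most $M+1$ commodities per destination are then needed, in place of up to $2^M$.
3. For nonincreasing sizes, which include arbitrarily correlated filters, a minimum-work order keeps a fraction $1-1/e$ of the capacity region, and may keep essentially no more.

The proofs borrow common-threshold rounding [10], the device of treating a link as an extra filter [8], and exchange arguments from single-machine sequencing [11]–[14]. For fixed scaling factors, Lemma B.1 is close to the job-module theorem of Monma and Sidney [13].

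Section II sets up the model and Section III compares chains. Section IV gives the algorithm, Section V analyzes it, and Section VI works through examples. Proofs are in the appendices.

## II. System Model

### A. Network Model

The network has a finite set of nodes. Node $i$ has a finite set $\mathcal A_i$ of *transmission modes*. A packet sent in mode $a\in\mathcal A_i$ is next held by node $j$ with probability $p_{aj}$, whatever its content. The case $j=i$ means that the sender keeps it.

Let $b_a$ be the average number of information units per timeslot sent in mode $a$. Let $o_i$ be the average number of operations per timeslot at node $i$. Supporting these loads has cost $H(\mathbf b,\mathbf o)\in[0,\infty]$, where $\infty$ means that they are infeasible. We assume only that $H$ is nondecreasing. "Every network" means every choice of these data.

The networks of [1] have this form. A mode consists of:

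- the channel state, current or delayed, on which the transmitter bases its decision;
- a number of transmission resource units;
- a rule that hands each decoded code layer to one of its receivers or leaves it at the sender.

Then $p_{aj}$ is the expected share of the transmitted information handed to $j$. The function $H$ results from optimizing the time spent in each mode and at each processing level. Wireline links and interference constraints also fit the model.

The essential assumption, shared with [1], is that a processor is charged only for its total number of operations.

### B. Service Model

A *service* $\sigma$ has a set $\mathcal M$ of $M\ge1$ functions and a partial order of precedence constraints. A *stage* is a set $S\subseteq\mathcal M$ that contains all predecessors of its members. A packet that has passed through the functions of $S$ has size $\Xi(S)>0$. If $v\notin S$ and $S\cup\{v\}$ is a stage, then function $v$ may be run next. It takes $r_v\Xi(S)$ operations, where $r_v>0$.

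The sizes have *product form* if $\Xi(S)=\Xi(\emptyset)\prod_{v\in S}\xi_v$ for fixed scaling factors $\xi_v>0$. They are *log-submodular* if
$$
\Xi(S\cap T)\,\Xi(S\cup T)\le \Xi(S)\,\Xi(T)\quad\text{for all stages }S,T. \tag{1}
$$
Product-form sizes satisfy (1) with equality.

A *chain* is a totally ordered service, as in [1]. An *order* of $\sigma$ is a chain obtained by extending its partial order.

Let $u_\sigma(S)$ be the least work that takes a packet from $\emptyset$ to $S$, and let $\ell_\sigma(S)$ be the least work that takes it from $S$ to $\mathcal M$. Put $W_\sigma=\ell_\sigma(\emptyset)$. An order $\pi$ of $\sigma$ has *minimum work* if $W_\pi=W_\sigma$.

### C. Flow Model and Network Objective

Packets for destination $d$ arrive at node $i$ at rate $\lambda_i^d$. Commodity $(d,S)$ consists of those at stage $S$. It is sent in mode $a$ at rate $f_a^{(d,S)}\ge0$ and is given to function $v$ at node $i$ at rate $f_{i,v}^{(d,S)}\ge0$. All rates are in packets per timeslot. For $(i,S)\ne(d,\mathcal M)$, flow conservation requires
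$$
\lambda_i^d\mathbf 1\{S=\emptyset\}+\sum_a p_{ai}f_a^{(d,S)}+\sum_{v\in S} f_{i,v}^{(d,S\setminus\{v\})}\le\sum_{a\in\mathcal A_i}f_a^{(d,S)}+\sum_{v\notin S} f_{i,v}^{(d,S)}, \tag{2}
$$
where terms that violate precedence are omitted. The loads are
$$
b_a=\sum_{d,S}\Xi(S)f_a^{(d,S)},\qquad o_i=\sum_{d,S,v}r_v\Xi(S)f_{i,v}^{(d,S)}. \tag{3}
$$

The *minimum cost* $h^*_\sigma(\boldsymbol\lambda)$ is the infimum of $H(\mathbf b,\mathbf o)$ subject to (2) and (3). The *capacity region* is $\Lambda_\sigma=\{\boldsymbol\lambda:h_\sigma^*(\boldsymbol\lambda)<\infty\}$.

These are the flow conditions of [1, Theorem 1], counted in packets and with one commodity per stage. They allow the next function of a packet to depend on its whole history (Lemma A.1). As in [1], packets are not coded together.

## III. Dependence of the Capacity Region on the Chain

The *profile* of a chain $\pi$ is the set of points $(u_\pi(S),\Xi(S))$, one for each stage. Its *envelope* $\phi_\pi$ is the largest convex function on $[0,W_\pi]$ that lies on or below these points.

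For any service $\sigma$ and any $\mu\ge0$, define
$$
U_\sigma(\mu)=\min_S\,[\Xi(S)+\mu\,u_\sigma(S)],\qquad D_\sigma(\mu)=\min_S\,[\Xi(S)+\mu\,\ell_\sigma(S)]. \tag{4}
$$
Consider a device that pays $1$ per information unit on its link and $\mu$ per operation. Then $U_\sigma(\mu)$ is its least cost of passing a packet to a free server, and $D_\sigma(\mu)$ is its least cost of obtaining the result from one.

For a stage $S$, let $\mathsf N(\sigma,S)$ be the network with a source, a destination, and one static link from the first to the second. The link has capacity $\Xi(S)$. The source and destination have processing capacities $u_\sigma(S)$ and $\ell_\sigma(S)$. Thus $\sigma$ carries rate $1$ on this network.

**Theorem 1.** *Let $\pi$ and $\sigma$ be any two chains, and let*
$$
\alpha=\max\left\{\frac{W_\pi}{W_\sigma},\ \sup_{\mu\ge0}\frac{U_\pi(\mu)}{U_\sigma(\mu)},\ \sup_{\mu\ge0}\frac{D_\pi(\mu)}{D_\sigma(\mu)}\right\}. \tag{5}
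$$

*(a) On every network, $h^*_\pi(\boldsymbol\lambda/\alpha)\le h^*_\sigma(\boldsymbol\lambda)$ for all $\boldsymbol\lambda$. In particular, $\Lambda_\sigma\subseteq\alpha\Lambda_\pi$.*

*(b) On one of the networks $\mathsf N(\sigma,S)$, the maximum rate of $\sigma$ is exactly $\alpha$ times that of $\pi$.*

*(c) The chains have the same capacity region on every network if and only if $\phi_\pi=\phi_\sigma$. In that case they also have the same minimum cost.*

*Proof:* See Appendix A. $\square$

Relays, fading and receiver diversity therefore never separate two chains by more than a single link does. Part (c) also shows that a stage whose profile point is not a vertex of the envelope never needs to be transmitted.

## IV. The Order-and-Fuse Algorithm

The following algorithm is run once per service and uses no information about the network. Define the *slope* of a function with parameters $(r,\xi)$ as $(\xi-1)/r$. This is the slope of the corresponding segment of the profile.

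**Order-and-Fuse:**

1. Find a minimum-work order $\pi$ of $\sigma$. Let the scaling factor of each function be its ratio of output size to input size along $\pi$.
2. While some function $(r,\xi)$ is directly followed by a function $(\tilde r,\tilde\xi)$ of no larger slope, replace the pair by the single function $(r+\xi\tilde r,\ \xi\tilde\xi)$.
3. Give the resulting chain $\hat\pi$ to a fixed-chain controller, such as DWCNC.

Remarks:

- For product-form sizes without precedence constraints, Step 1 sorts the functions by increasing slope. For product-form sizes with series-parallel constraints, it takes polynomial time [12]. In general it is a shortest-path problem over the stages, whose number may be exponential.
- Each fusion deletes a profile point that lies on or above the chord joining its neighbors. The profile of $\hat\pi$ thus consists of the vertices of $\phi_\pi$. By Theorem 1(c), $\hat\pi$ is equivalent to $\pi$ on every network, and no chain with fewer functions is.

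## V. Performance Analysis

The first result covers the flow scaling model of [1].

**Theorem 2.** *Let $\sigma$ have log-submodular sizes and arbitrary precedence constraints. Let $\pi$ be any minimum-work order. On every network,*
$$
\Lambda_{\hat\pi}=\Lambda_\pi=\Lambda_\sigma\qquad\text{and}\qquad h^*_{\hat\pi}=h^*_\pi=h^*_\sigma .
$$
*An order that does not have minimum work has a strictly smaller capacity region on some network.*

*Proof:* See Appendix B. $\square$

Any controller that is throughput- and cost-optimal for fixed chains is therefore optimal for $\sigma$ when run on $\hat\pi$. Likewise, a guarantee of cost within $O(1/V)$ of the fixed-chain minimum with backlog $O(V)$, as in [1, Theorem 2], becomes a guarantee against all adaptive orders.

Condition (1) can fail when two filters tend to remove the same data. The next theorem bounds the resulting loss.

**Theorem 3.** *Consider services with nonincreasing sizes, that is, $\Xi(T)\le\Xi(S)$ whenever $S\subseteq T$.*

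*(a) For arbitrary precedence constraints, every minimum-work order $\pi$ satisfies*
$$
h^*_\pi\big((1-1/e)\boldsymbol\lambda\big)\le h^*_\sigma(\boldsymbol\lambda),\qquad (1-1/e)\Lambda_\sigma\subseteq\Lambda_\pi
$$
*on every network.*

*(b) The constant in (a) cannot be increased, even for two-node networks.*

*(c) Let $\Xi$ be strictly decreasing on all subsets of $\mathcal M$, with distinct values, and suppose that it violates (1). Then, for some precedence constraints and some factors $r_v$, no fixed order attains $\Lambda_\sigma$ on all two-node networks.*

*(d) Suppose that there are no precedence constraints, that each function removes a fixed subset of the items in a packet, and that $\Xi(S)$ counts the surviving items. Let $\pi$ be the greedy order, which always runs a function maximizing $[\Xi(S)-\Xi(S\cup\{v\})]/r_v$. Then $h^*_\pi(\boldsymbol\lambda/4)\le h^*_\sigma(\boldsymbol\lambda)$ on every network.*

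*Proof:* See Appendix C. $\square$

For the size functions in (c), log-submodularity is thus exactly the condition under which a universally optimal order always exists. Part (d) gives a network-independent order that can be computed in polynomial time.

## VI. Numerical Examples

### A. Swapping and Fusing Two Functions

The two services simulated in [1] each have two functions with $r_v=1$. Both are already sorted by slope, so no reordering could improve them. The table gives the fraction $1/\alpha$ of capacity kept on the worst network when they are altered, computed exactly from (5).

| Scaling factors | Functions swapped | Functions fused |
|---|---|---|
| $(1,\ 4)$ | $2/5$ | $5/8$ |
| $(1/4,\ 1)$ | $5/8$ | $17/20$ |

For example, the first service has $D(\mu)=\min\{1+\mu,4\}$. Fusion changes this to $\min\{1+2\mu,4\}$ and leaves $U$ and $W$ unchanged. The ratio peaks at $\mu=3/2$, where it equals $8/5$.

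### B. Nearly Minimum Work

Theorem 2 needs exact minimization. Take $\Xi(\emptyset)=1$ and three functions with parameters $(r,\xi)$ equal to $(1,\varepsilon)$, $(1/\varepsilon,1)$ and $(\varepsilon^{-3},1)$. Require the third to run last.

The listed order has work $2+\varepsilon^{-2}$, and swapping the first two functions increases the work by a factor of at most $1+\varepsilon$. Yet the swap raises $U(\varepsilon)$ from at most $2\varepsilon$ to $1$. On some network, the swapped order therefore keeps at most a fraction $2\varepsilon$ of the capacity.

## VII. Conclusion

When any processor can run any function and sizes are log-submodular, the order of a service can be fixed before the network is known, with no loss in capacity or cost. For nonincreasing sizes, the same choice keeps a fraction $1-1/e$ of the capacity. The best fraction that some other network-independent order can guarantee in that case remains open. The results do not address minimum delay or processors that host only some of the functions.

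## Appendix A: Proof of Theorem 1

A *rule* steers a single packet. At each step it uses the history and private randomness to choose a mode or an available function at the current node. It must reach $(d,\mathcal M)$ in a finite expected number of steps. Its *frequencies* are the expected numbers of uses of each mode and function at each node and stage, summed over sources with weights $\lambda_i^d$.

**Lemma A.1.** *The frequencies of a rule satisfy (2). Conversely, for every solution of (2) there is a rule whose frequencies are no larger than that solution.*

*Proof:* Each visit to a nonterminal pair $(i,S)$ has one entry and one exit. Taking expectations gives (2) with equality.

Conversely, fix $d$ and let $y(i,S)$ be the right side of (2). At $(i,S)$, choose each option with probability equal to its flow divided by $y(i,S)$. Let $\nu_n(i,S)$ be the weighted expected number of visits up to step $n$. Then $\nu_0\le y$ at all nonterminal pairs. If $\nu_n\le y$ there, then $\nu_{n+1}(i,S)$ is at most the left side of (2), and hence at most $y(i,S)$.

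It follows that pairs with $y=0$ are never visited, that the expected number of steps is finite, and that each frequency is at most the corresponding flow. $\square$

For a chain with envelope $\phi$, we have $U(\mu)=\min_t[\phi(t)+\mu t]$ and $D(\mu)=\min_t[\phi(t)+\mu(W-t)]$. If $t^*$ minimizes $\phi$, then
$$
\phi(\min\{t,t^*\})=\max_{\mu\ge0}\,[U(\mu)-\mu t]\qquad(t\ge0), \tag{6}
$$
$$
\phi(\max\{t,t^*\})=\max_{\mu\ge0}\,[D(\mu)-\mu(W-t)]\qquad(t\le W). \tag{7}
$$
In (6), the inequality "$\ge$" follows by bounding $U(\mu)$ with the point $\min\{t,t^*\}$. Equality holds for $\mu=0$ if $t\ge t^*$, and otherwise when $-\mu$ is the right derivative of $\phi$ at $t$. Equation (7) is symmetric.

The next lemma lets a fixed chain imitate a service that chooses its order adaptively.

**Lemma A.2.** *Let $\pi$ be a chain, $\sigma$ a service with sizes $\Xi$, and $\alpha>0$. Suppose that for all $\mu\ge0$ and all stages $S\subseteq S'$ of $\sigma$,*
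$$
W_\pi\le\alpha W_\sigma,\qquad U_\pi(\mu)\le\alpha U_\sigma(\mu),\qquad D_\pi(\mu)\le\alpha\,[\Xi(S')+\mu\,\ell_\sigma(S)]. \tag{8}
$$
*Then $h^*_\pi(\boldsymbol\lambda/\alpha)\le h^*_\sigma(\boldsymbol\lambda)$ on every network.*

*Proof:* Dividing all sizes of $\pi$ by $\alpha$ has the same effect on the loads as dividing all rates by $\alpha$. We may therefore take $\alpha=1$. Write $\phi=\phi_\pi$ and let $t^*$ minimize it.

Take a solution of (2) for $\sigma$, and let a virtual packet follow the rule given by Lemma A.1. After $n$ steps it is at stage $S_n$ and has consumed $w_n$ operations. Define
$$
l_n=\min_{k\le n}\ell_\sigma(S_k),\qquad \psi_n=\max\big\{\min\{w_n,t^*\},\ W_\pi-l_n\big\}.
$$
The number $\psi_n$ will be the average progress of a real packet along $\pi$. It has three properties.

1. *It is nondecreasing, starts at $0$ and ends at $W_\pi$.* The initial value uses $W_\pi\le W_\sigma$.
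2. *It satisfies $\psi_{n+1}-\psi_n\le w_{n+1}-w_n$.* Indeed, $\ell_\sigma(S_n)\le w_{n+1}-w_n+\ell_\sigma(S_{n+1})$, so neither term of the maximum grows by more than $w_{n+1}-w_n$.
3. *It satisfies $\phi(\psi_n)\le\Xi(S_n)$.*

To prove the third property, suppose first that $W_\pi-l_n\le t^*$. Then $\min\{w_n,t^*\}\le\psi_n\le t^*$, so $\phi(\psi_n)\le\phi(\min\{w_n,t^*\})$. Since $U_\pi(\mu)\le\Xi(S_n)+\mu w_n$ for all $\mu$, the claim follows from (6). Otherwise $\psi_n=W_\pi-l_n>t^*$, where $l_n=\ell_\sigma(S_k)$ for some $S_k\subseteq S_n$. The claim then follows from (7) and the last condition in (8).

We now round $\psi_n$ to an actual stage. Let $0=t_0<\dots<t_K=W_\pi$ be the abscissas of the vertices of $\phi$. Each belongs to a stage of $\pi$ of size $\phi(t_k)$. Draw one number $\Theta$ uniformly from $(0,1)$. For $t\in[t_k,t_{k+1}]$, put
$$
[t]=\begin{cases}t_{k+1},&t\ge t_k+\Theta\,(t_{k+1}-t_k),\\ t_k,&\text{otherwise.}\end{cases}
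$$
Then $[t]$ is nondecreasing in $t$, with $\mathbb E\,[t]=t$ and $\mathbb E\,\phi([t])=\phi(t)$.

Let a real packet of $\pi$ accompany the virtual one. It uses the same modes and moves to the same receivers. Whenever the virtual packet is processed, the real one is advanced at that node to the stage $[\psi_n]$, where $n$ is the updated step count. If the real packet is delivered early, it stops. This defines a rule, because $\psi_n$ depends only on the past and $[\psi_n]$ never decreases.

The probabilities $p_{aj}$ do not depend on the stage. The virtual trajectory therefore has its original law and is independent of $\Theta$. Condition on that trajectory. By property 2, the expected work of each real processing step is at most the virtual work. By property 3, the expected size in each real transmission is at most the virtual size.

By Lemma A.1, we obtain a solution of (2) for $\pi$ with no larger loads. Since $H$ is nondecreasing, its cost is no larger. $\square$

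**Lemma A.3.** *Let $S$ be a stage of a service $\sigma$. If a chain $\pi$ carries rate $1/\beta$ on $\mathsf N(\sigma,S)$, then $W_\pi\le\beta[u_\sigma(S)+\ell_\sigma(S)]$ and, for all $\mu\ge0$,*
$$
U_\pi(\mu)\le\beta\,[\Xi(S)+\mu\,u_\sigma(S)],\qquad D_\pi(\mu)\le\beta\,[\Xi(S)+\mu\,\ell_\sigma(S)].
$$

*Proof:* Under the rule of Lemma A.1, a packet crosses the link once, at a random stage $T$ of $\pi$. Write $\Xi_\pi$ for the sizes of $\pi$. The three capacity constraints give
$$
\mathbb E\,u_\pi(T)\le\beta u_\sigma(S),\qquad \mathbb E\,\Xi_\pi(T)\le\beta\,\Xi(S),\qquad \mathbb E\,\ell_\pi(T)\le\beta\ell_\sigma(S).
$$
The claims follow because $u_\pi(T)+\ell_\pi(T)=W_\pi$ and a minimum is at most an average. $\square$

*Proof of Theorem 1:* In a chain, $S\subseteq S'$ implies $\ell_\sigma(S')\le\ell_\sigma(S)$. Hence the number $\alpha$ in (5) satisfies (8), which proves (a).

For (b), let $1/\beta$ be the smallest of the maximum rates of $\pi$ on the networks $\mathsf N(\sigma,S)$. Applying Lemma A.3 to every $S$ gives $\alpha\le\beta$. On the network that attains $1/\beta$, the ratio of the two maximum rates is at least $\beta$. By (a), it is also at most $\alpha$.

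For (c), parts (a) and (b), applied in both directions, show that the regions always agree exactly when $W$, $U$ and $D$ agree. The costs then agree as well. The envelope determines $W$, $U$ and $D$. Conversely, $\phi(t)$ is the larger of the left sides of (6) and (7), so these three determine the envelope. $\square$

## Appendix B: Proof of Theorem 2

To allow time reversal, we use a slightly more general work model in this appendix. Running $v$ at stage $S$ costs
$$
r_v\,\Xi(S)+r'_v\,\Xi(S\cup\{v\}),\qquad r_v,r_v'\ge0,\quad r_v+r_v'>0.
$$

**Lemma B.1.** *If the sizes are log-submodular and $\pi$ has minimum work, then $U_\pi=U_\sigma$.*

*Proof:* Clearly $U_\pi\ge U_\sigma$. By continuity, it suffices to prove the reverse inequality for $\mu>0$. Let $I$ be a stage attaining $U_\sigma(\mu)$, and let $P$ be a valid ordering of $I$ with work $u_\sigma(I)$.

*Step 1: No stage inside $I$ has smaller size than $I$.* Let $J$ have the least size among the stages contained in $I$. For every stage $T\subseteq I$, (1) gives
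$$
\Xi(T\cap J)\le\frac{\Xi(T)\,\Xi(J)}{\Xi(T\cup J)}\le\Xi(T).
$$
Deleting from $P$ the functions outside $J$ therefore does not increase the work of the others. Thus $u_\sigma(J)\le u_\sigma(I)$, and the choice of $I$ forces $\Xi(J)\ge\Xi(I)$.

*Step 2: A product-form relaxation.* Let $A$ and $Q$ be the subsequences of $\pi$ inside and outside $I$. Then $A$ is a valid ordering of $I$, and the concatenation $PQ$ is an order of $\sigma$.

A *shuffle* is any interleaving of $A$ and $Q$, whether or not it respects the precedence constraints between them. Give each prefix $T$ of a shuffle the size
$$
\tilde\Xi(T)=\frac{\Xi(T\cap I)\,\Xi(T\cup I)}{\Xi(I)}.
$$
This is well defined because $T\cap I$ and $T\cup I$ are stages. It equals $\Xi(T)$ when $T\subseteq I$ or $T\supseteq I$. Let $\tilde W(\rho)$ be the work of a shuffle $\rho$ under these sizes. By (1),
$$
\tilde W(\pi)\le W_\sigma. \tag{9}
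$$

Under $\tilde\Xi$, a consecutive block $X$ of $A$ or of $Q$ has a scaling factor $\xi(X)$ and a work per unit of input $r(X)>0$ that do not depend on the shuffle. Put $s(X)=(\xi(X)-1)/r(X)$. Per unit of input, the work of $XY$ minus that of $YX$ is
$$
r(X)+\xi(X)r(Y)-r(Y)-\xi(Y)r(X)=r(X)\,r(Y)\,[s(X)-s(Y)]. \tag{10}
$$

*Step 3: The structure of a best shuffle.* Let $\rho$ be any shuffle that minimizes $\tilde W$. Split it into maximal runs from $A$ or from $Q$. Split each run into blocks at the vertices of that run's envelope.

Slopes increase within a run. Exchanging the last block of one run with the first block of the next gives another shuffle. By (10), the block slopes are therefore nondecreasing along all of $\rho$.

Put
$$
g(X)=\xi(X)-1+\mu\,r(X)=r(X)\,[s(X)+\mu].
$$
Running $X$ on an input of size $y$ changes the quantity "size plus $\mu$ times work" by $y\,g(X)$. The first block of $Q$, if there is one, can be run directly after $P$. It has $g\ge0$ by the choice of $I$. Hence the blocks with $g<0$ form a possibly empty prefix $A_1$ of $\rho$ that lies entirely in $A$.

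*Step 4: Comparison with $PQ$.* Let $w(A_1)$ be the work of $A_1$, and let $T_X$ be the prefix of $\rho$ preceding block $X$. Telescoping gives
$$
\Xi(\mathcal M)+\mu\tilde W(\rho)=\Xi(A_1)+\mu\,w(A_1)+\sum_{X\text{ after }A_1}\tilde\Xi(T_X)\,g(X).
$$
Every term of the sum is nonnegative, so we may drop the blocks from $A$. For the blocks from $Q$, Step 1 gives $\tilde\Xi(T_X)\ge\Xi(T_X\cup I)$. Telescoping along the order $PQ$ gives
$$
\sum_{X\text{ in }Q}\Xi(T_X\cup I)\,g(X)=\Xi(\mathcal M)+\mu W_{PQ}-U_\sigma(\mu).
$$
Since $W_{PQ}\ge W_\sigma$, we conclude that
$$
\mu\,[\tilde W(\rho)-W_\sigma]\ \ge\ \Xi(A_1)+\mu\,w(A_1)-U_\sigma(\mu)\ \ge\ 0. \tag{11}
$$

By (9) and (11), $\pi$ is itself a minimizing shuffle and $\tilde W(\pi)=W_\sigma$. Apply (11) with $\rho=\pi$. Its left side vanishes, so the prefix $A_1$ of $\pi$ attains $U_\sigma(\mu)$. $\square$

*Proof of Theorem 2:* We verify (8) with $\alpha=1$. The first condition holds by assumption, and the second is Lemma B.1.

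Reverse the precedence constraints, give stage $S$ the size $\Xi(\mathcal M\setminus S)$, and exchange $r_v$ with $r'_v$. The reversed service is log-submodular, and the reverse of $\pi$ has minimum work for it. Lemma B.1 therefore also gives $D_\pi=D_\sigma$.

Now let $S\subseteq S'$ be stages. The service that remains after $S$, with sizes $\Xi(S\cup\cdot)$, is log-submodular. By Lemma B.1 at $\mu=0$, a minimum-work completion of $S$ passes through a stage $S''$ of least size among those containing $S$. (If $S=\mathcal M$, take $S''=S$.) Thus $\Xi(S'')\le\Xi(S')$ and $\ell_\sigma(S'')\le\ell_\sigma(S)$, and
$$
D_\pi(\mu)=D_\sigma(\mu)\le\Xi(S'')+\mu\,\ell_\sigma(S'')\le\Xi(S')+\mu\,\ell_\sigma(S).
$$

Lemma A.2 now gives $h_\pi^*\le h_\sigma^*$. The reverse inequality holds because every flow for $\pi$ is a flow for $\sigma$. Theorem 1(c) gives $h^*_{\hat\pi}=h^*_\pi$.

Finally, by Lemma A.3, an order that carries rate $1$ on $\mathsf N(\sigma,\emptyset)$ must have minimum work. $\square$

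## Appendix C: Proof of Theorem 3

With nonincreasing sizes, every order satisfies $D_\pi(\mu)\le\Xi(\mathcal M)\le\Xi(S')$. The last condition in (8) therefore holds for every $\alpha\ge1$.

### A. Proof of Part (a)

Let $\alpha=e/(e-1)$. By Lemma A.2, it suffices to show that $U_\pi\le\alpha U_\sigma$.

Number the functions along $\pi$, and let $\Xi_0\ge\dots\ge\Xi_M$ be the successive sizes. Fix a stage $I$ of $\sigma$ and put $y=\Xi(I)$. Running $I$ first and then the remaining functions in the order of $\pi$ takes at most $u_\sigma(I)+\sum_m r_m\min\{\Xi_{m-1},y\}$ operations. Since $\pi$ has minimum work,
$$
\sum_m r_m\,(\Xi_{m-1}-y)^+\le u_\sigma(I). \tag{12}
$$

Draw a threshold $L$ with density $\alpha y/t^2$ on $[y,ey]$. Then $\mathbb E L=\alpha y$, and $\Pr(L<t)\le\alpha(1-y/t)^+$ for all $t>0$.

Stop $\pi$ at its first stage of size at most $L$. Such a stage exists because $\Xi_M\le y$. The expected size there is at most $\alpha y$. Function $m$ is run exactly when $L<\Xi_{m-1}$, so by (12) the expected work is at most $\alpha u_\sigma(I)$.

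Hence $U_\pi(\mu)\le\alpha[\Xi(I)+\mu u_\sigma(I)]$ for every $I$ and $\mu$. $\square$

### B. Proof of Part (b)

Let $n\ge2$, $q=1-1/n$ and $y=q^n$, so that $1/4\le y<1/e$. Take a chain of functions $v_1\prec\dots\prec v_{n+1}$ and an unconstrained function $v_0$, with the following parameters.

| Function | $r_v$ | Level |
|---|---|---|
| $v_k$, $1\le k\le n$ | $1/n$ | $q^k$ |
| $v_{n+1}$ | $1$ | $y/(2n)$ |
| $v_0$ | $1-2y+1/n$ | $y$ |

Let $\Xi(\emptyset)=1$, and let the size of any other stage be the least level of its members. These are the sizes produced by nested filters.

Running $v_1,\dots,v_k$ takes $1-q^k$ operations for $k\le n$. The order $\pi$ that puts $v_0$ last therefore has work at most $1+y/(2n)$. Every other order runs $v_0$ after exactly $k\le n$ functions and has work
$$
1+\frac{q^k}{n}+y\Big(2-\frac kn-2q^k\Big).
$$
The expression in parentheses is concave in $k$ and nonnegative at $k=0$ and $k=n$. This work is therefore at least $1+y/n$, and $\pi$ is the only minimum-work order.

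Along $\pi$, size plus work is always at least $1$, so $U_\pi(1)=1$. At the stage $\{v_0\}$, size plus work equals $1-y+1/n$. By Lemma A.3, the rate of $\pi$ on $\mathsf N(\sigma,\{v_0\})$ is at most $1-y+1/n$, whereas $\sigma$ carries rate $1$. The bound tends to $1-1/e$. $\square$

### C. Proof of Part (c)

Since $\log\Xi$ is not submodular, (1) fails for some pair $S\cup\{v\}$, $S\cup\{v'\}$ with distinct $v,v'\notin S$. Scale the sizes so that $\Xi(S)=1$, and name the two functions so that
$$
x=\Xi(S\cup\{v\})<y=\Xi(S\cup\{v'\})<1,\qquad z=\Xi(S\cup\{v,v'\})>xy .
$$
Require the functions of $S$ to run first in a fixed order, then $v$ and $v'$ in either order, and then the rest in a fixed order. Set $r_v=1-x+\delta$ and $r_{v'}=1-y$. Give the functions of $S$ the factor $\delta>0$, and the remaining functions the factor $1$.

The order $\pi$ with $v'$ first saves $(1-y)\delta$ operations over the other order. By Lemma A.3, the other order cannot carry rate $1$ on $\mathsf N(\sigma,\emptyset)$.

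Choose $\mu<1$ with $\mu(1-xy+z)>1$, and let $\delta\to0$. Along $\pi$, size plus $\mu$ times work tends to:

- at least $1$ at the stages up to $S$;
- $\mu+(1-\mu)y$ at $S\cup\{v'\}$;
- at least $\mu(1-xy+z)>1$ at all later stages.

At $S\cup\{v\}$, the limit is $\mu+(1-\mu)x$, which is smaller than all of these. For small $\delta$, Lemma A.3 then shows that $\pi$ cannot carry rate $1$ on $\mathsf N(\sigma,S\cup\{v\})$. $\square$

### D. Proof of Part (d)

We use the following theorem of Munagala, Babu, Motwani and Widom [15]: for filters that remove arbitrary subsets of items, with arbitrary per-item costs and no precedence constraints, the greedy order has at most four times the minimum work. Items that survive every filter add the same work to every order, so they do not affect this bound. In particular, $W_\pi\le4W_\sigma$.

For $\mu>0$, add a filter that costs $1/\mu$ per item and removes every item. The minimum work of the enlarged instance is $U_\sigma(\mu)/\mu$. A greedy order for it follows a prefix of $\pi$ and then runs the new filter, so its work is at least $U_\pi(\mu)/\mu$.

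The same theorem gives $U_\pi(\mu)\le4U_\sigma(\mu)$, and continuity extends this to $\mu=0$. Lemma A.2 with $\alpha=4$ completes the proof. $\square$
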